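# The Optimal Training Time of a Heterogeneous Cluster with Shuffled Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a heterogeneous cluster can train a regularized smooth convex model when the data are shuffled once and then never moved. Workers may have arbitrary speeds, shard sizes, and pairwise latencies. Let $\kappa$ be the condition number, and let $V_i(m)$ be the time that worker $i$ needs to collect the gradients of $m$ distinct samples. For every cluster, the minimax time to train to high accuracy in high dimension is

$$T^*=\min_i\ \max_m\ V_i(m)\cdot\max\{1,\sqrt{\kappa/m}\},$$

up to subpolynomial factors. The lower bound loses a squared logarithm and holds for all randomized asynchronous first-order protocols, with local steps and unlimited messages. The upper bound is attained by a multi-version parameter server in which slower workers repeatedly revise the work of faster ones. It assumes nothing about the distribution of the data. One consequence is that $M$ single-sample workers with gradient times $1,\sqrt2,\dots,\sqrt M$ need time about $\sqrt M+\sqrt\kappa$, whereas without the shuffle every protocol needs $\Omega(\sqrt{M\kappa})$. The same holds for a two-dimensional mesh.

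## 1. INTRODUCTION

Jiang, Cui, Zhang, and Yu [8] asked how machines of unequal speed should communicate and synchronize during training. Their system randomizes the data once, gives each worker a shard, and keeps several versions of the model. Its DynSGD algorithm lets a late update revise earlier ones, which is justified by the shards being statistically alike. Their analysis bounds regret in terms of the number of updates. It leaves open how much wall-clock time a given cluster needs.

Later theory has mostly treated two other settings. In one, every worker samples the same objective, so very slow workers can be ignored [21, 22]. In the other, the shards are unrelated, and the slowest worker or the network diameter multiplies the iteration count [15, 21]. Shuffled shards lie in between. A straggler owns data that nobody else can read, but a fast worker's data predict much of what the straggler will report. Three examples show the difference.

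**Use Case 1 (Mixed Hardware).** Worker $j\le M$ holds one sample and computes a gradient in time $\sqrt j$. Synchronous accelerated gradient descent takes time about $\sqrt{M\kappa}$. The optimum is about $\sqrt M+\sqrt\kappa$, which is one scan of the data plus the running time of a cluster with no stragglers.

**Use Case 2 (Network Distance).** Identical single-sample workers form a $\sqrt M\times\sqrt M$ mesh. For unrelated shards, the diameter multiplies $\sqrt\kappa$. For shuffled shards, it is only added to $\sqrt\kappa$.

**Use Case 3 (One Fast Instance).** Each of $\tau^2$ workers holds $\tau$ samples and takes time $\tau$ per gradient. Making one worker $\tau$ times faster raises total throughput by a fraction of about $1/\tau$. For large $\kappa$, it divides the optimal training time by $\sqrt\tau$.

### Overview of Technical Contributions

**Anatomy of Existing Protocols.** A protocol that must work for every placement of the data is polynomially slower than $T^*$ in all three use cases. In Use Case 1, so is every protocol with constant staleness, whatever its learning rates.

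**An Almost Optimal Protocol.** Our protocol, NestPS, places the server at one worker and arranges the samples in nested tiers by response time. Each tier supplies corrections to problems solved by a smaller, faster tier. The main difficulty is that the fast samples are reused many times, so the iterates come to depend on them. We control this dependence with a stability argument and randomized rounding. Theorem 1 bounds the time by $T^*$ times a subpolynomial factor.

**A Lower Bound for Every Cluster.** Different parts of a cluster may be good at different batch sizes, and a protocol might try to combine them. We construct an objective that interleaves all batch sizes and reduce its analysis to a first-passage problem. Theorem 2 shows that every protocol needs time $\Omega(T^*/\log^2(N\kappa))$, where $N$ is the number of samples.

**Summary.** Training time is governed by how quickly the amount of reachable data grows around the best-placed worker. If it grows at least quadratically in time, the stragglers cost essentially one scan.

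**Overview.** Section 2 gives the model, and Section 3 examines existing protocols. Sections 4 and 5 state the two main theorems. Section 6 covers data management, and Section 7 evaluates the formula. Sections 8 and 9 discuss related work and conclude. The proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Data, Execution, & Performance Models

**Data Model.** A dataset consists of $N$ convex functions $f_z:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradients. Let $W$ be the unit ball and $\Pi$ the projection onto it. For $\kappa\ge2$ and $\mu=1/\kappa$, the goal is to approximate

$$w^*=\arg\min_{w\in W}\ \frac1N\sum_{z=1}^N f_z(w)+\frac\mu2\|w\|^2 .$$

After scaling, this includes $\ell_2$-regularized logistic regression.

Worker $j\le M$ has $n_j\ge1$ *slots* $(j,1),\dots,(j,n_j)$, and $\sum_jn_j=N$. The dataset is arbitrary, but it is assigned to the slots by one uniformly random permutation.

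**Execution Model.** A *query* by worker $j$ names one of its slots and a point of $W$. After time $h_j>0$, it returns the value and gradient of that slot's function. Each worker runs one query at a time. A message from $i$ to $j$ takes time $\ell_{ij}\ge0$. The latencies are symmetric, satisfy the triangle inequality, and have $\ell_{ii}=0$. All other computation is free. A conventional parameter server corresponds to $\ell_{ij}=\ell_i+\ell_j$ for $i\ne j$.

Formally, the *view* of worker $j$ at time $t$ contains a shared random seed and, for each $i$, the queries and answers that worker $i$ completed by time $t-\ell_{ij}$. A worker's action is any function of its view and the time. Protocols know the cluster, $\kappa$, and $d$.

**Performance Model.** A protocol of duration $T$ outputs a point $\hat w\in W$. In the lower bounds, $\hat w$ may depend on every query completed anywhere by time $T$. A protocol is *accurate* if, on every dataset,

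$$\Pr[\|\hat w-w^*\|\le\varepsilon_0]\ge\tfrac12,\qquad \varepsilon_0=\frac{c_0}{N^3\kappa}.$$

The probability is over the shuffle and the seed. Each lower bound $T\ge T_0$ below holds in every dimension $d\ge(N\kappa)^{C_1}\log(2+T_0/\min_jh_j)$. Here $c_0$ and $C_1$ are positive absolute constants.

### 2.2 Modeling Heterogeneous Clusters

Seen from worker $i$, slot $(j,q)$ has *response time* $2\ell_{ij}+qh_j$. Let $V_i(m)$ be the $m$-th smallest of these $N$ numbers. Within time $V_i(m)$, worker $i$ can send out a point and receive any weighted sum of the gradients of the first $m$ slots. We call this operation a *gather*. Define

$$T^*=\min_{i\le M}\ \max_{1\le m\le N}\ V_i(m)\cdot\max\{1,\sqrt{\kappa/m}\}.\tag{1}$$

A worker attaining the minimum is called the *pivot*.

## 3. ANATOMY OF EXISTING PROTOCOLS

### 3.1 Protocols That Do Not Use the Shuffle

The following is the alternating-chain bound of [1, 15], adapted to our model.

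**Proposition 1.** Let $A$ and $B$ be sets of workers, possibly equal, each holding at least $N/8$ samples. Suppose that $\ell_{ij}+\min(h_i,h_j)\ge t$ for all $i\in A$ and $j\in B$. A protocol that is accurate for every placement of the data has $T\ge t\sqrt\kappa$.

This gives $\Omega(\sqrt{M\kappa})$ in Use Cases 1 and 2, and $\Omega(\tau\sqrt\kappa)$ in Use Case 3.

### 3.2 Protocols with Bounded Staleness

The stale synchronous parallel (SSP) rule [7] with threshold $s$ lets a worker complete at most $s+1$ more passes over its shard than the slowest worker. Both algorithms of [8] obey it.

**Proposition 2.** In Use Case 1, with zero latencies and shuffled data, every accurate SSP protocol has

$$T=\Omega\Big(\sqrt\kappa\cdot\min\big\{M^{1/6},\ \kappa^{1/4}/\sqrt{s+1}\big\}\Big).$$

### 3.3 Summary

For $\kappa\ge M$, Use Case 1 has $T^*=\sqrt\kappa$. To approach this time, a protocol must both exploit the shuffle and let fast workers reuse their data far more often than slow ones.

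## 4. NESTPS

### 4.1 NestPS Algorithm

**Intuition.** A random batch of $m$ samples is a good model of the objective once the regularization is of order $1/m$. Acceleration reduces the original problem to about $\sqrt{\kappa/m}$ problems with that regularization. The remaining samples are therefore needed only about $\sqrt{\kappa/m}$ times. Applying this at every scale suggests (1).

**Subproblems.** For a list $Z$ of slots, with repetitions allowed, let $F_Z$ be the average of the functions in its entries. Put

$$P(Z,\lambda,c)=\arg\min_{w\in W}\ F_Z(w)+\frac\lambda2\|w\|^2-\langle c,w\rangle .$$

Let $Z_0$ list all slots in order of response time from the pivot. Then $w^*=P(Z_0,\mu,0)$.

**Splitting a List.** We need independent samples that come only from the fast end of a list. The operation $\mathrm{Split}(Z,b)$ produces $J$ lists of length $b$, where $J$ is fixed below.

1. Draw $\iota_1,\dots,\iota_{Jb}$ independently and uniformly from $\{1,\dots,|Z|\}$.
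2. Label the distinct values $1,2,\dots$ in order of first appearance. Let $\psi(t)$ be the label of $\iota_t$, so that $\psi(t)\le t$.
3. Let entry $t$ of the $a$-th output list be entry $\psi((t-1)J+a)$ of $Z$.

**Rounding.** The operation $\mathrm{Snap}(w,\gamma)$ shifts the grid $\gamma\mathbb Z^d$ by a fresh uniform vector in $[0,\gamma)^d$, rounds each coordinate of $w$ down to that grid, and applies $\Pi$. It moves a point of $W$ by at most $\sqrt d\,\gamma$. Under a common shift, two points at distance $\delta$ have different images with probability at most $d\delta/\gamma$. A rounded accurate solution therefore almost never depends on which batches were used to find it.

**Parameters.** Given an accuracy $\varepsilon\in(0,1)$, let $H=C_0d\kappa/\varepsilon$, where $C_0$ is a large absolute constant. For an integer depth $1\le k\le\log_2H$, set

$$\rho=\kappa^{1/k},\quad \alpha=\rho^{-1/2},\quad\lambda_r=\mu\rho^r,\quad b_r=\lceil8/\lambda_r\rceil,$$

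$$J=\lceil25k^2\log_2H\rceil,\qquad I=\lceil2J/\alpha\rceil .$$

Starting from $\delta_0=1/H$, define for $g\ge0$

$$\beta_g=H^{-2g-2},\qquad\gamma_g=\delta_g\beta_gH^{-3},\qquad\delta_{g+1}=\gamma_g\beta_gH^{-3}.\tag{2}$$

**Algorithm 1** NestPS. The pivot returns Solve_0(Z_0, 0).

```
function Solve_r(Z, c):             // approximates P(Z, λ_r, c)
 1: x ← 0, u ← 0
 2: if r = k:
 3:     repeat J times: x ← Π((x − ∇F_Z(x) + c)/2)      // gather
 4:     return x
 5: repeat I times:
 6:     y ← (x + αu)/(1 + α)
 7:     x ← Snap(Revise_r(Z, c + (λ_{r+1} − λ_r)y), γ_{2r})
 8:     u ← (1 − α)u + αy + (x − y)/α
 9: return x

function Revise_r(Z, c):            // approximates P(Z, λ_{r+1}, c)
10: x ← 0, (B_1, ..., B_J) ← Split(Z, b_{r+1})
11: for a = 1 to J:
12:     G ← ∇F_Z(x) − ∇F_{B_a}(x)                       // gather
13:     x ← Snap(Solve_{r+1}(B_a, c − G), γ_{2r+1})
14: return x
```

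In line 12, the slower tier measures the gradient error of a faster batch. In line 13, the faster batch solves its own problem with that error corrected.

### 4.2 Theoretical Guarantee of NestPS

**Theorem 1.** On every cluster and every dataset, NestPS returns a point within $\varepsilon$ of $w^*$ with probability at least $1-\varepsilon$. Its running time is at most

$$\kappa^{1/(2k)}J^{3k+2}\cdot T^*.$$

With $k=\lceil\sqrt{\ln H/\ln\ln H}\,\rceil$, this is

$$T^*\cdot\exp\big(O(\sqrt{\log H\log\log H})\big)=T^*\cdot(d\kappa/\varepsilon)^{o(1)}.$$

The proof is in Appendix A. The shards may be much smaller than the dimension, and their Hessians need not be close to one another.

## 5. A LOWER BOUND FOR ALL PROTOCOLS

**Theorem 2.** Let $\Lambda=\lceil4\log_2(8N\kappa)\rceil$. On every cluster, every accurate protocol has duration

$$T\ge\frac{T^*}{48\Lambda^2}.$$

Thus, when the accuracy and dimension conditions of Section 2.1 hold and $d$ and $1/\varepsilon$ are polynomial in $N\kappa$, the minimax time is $T^*(N\kappa)^{\pm o(1)}$.

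**Intuition.** The hard objective is a chain of hidden directions that must be discovered in order. If each link occurs in a $1/m$ fraction of the samples, the chain can have length $\sqrt{\kappa/m}$. This tests only one scale, and a protocol can answer it from whichever worker suits that scale. Such chains would give (1) with the minimum and maximum exchanged.

To test all scales together, we make every $2^r$-th link occur in about a $4^{-r}$ fraction of the samples. We rescale the directions next to the rare links, so that the chain still has length about $\sqrt\kappa/\log\kappa$. Wherever the computation is located, it soon meets a link at the scale that this location handles worst. Appendix B gives the proof.

## 6. DATA MANAGEMENT

**Training Data.** NestPS never copies, moves, or reshuffles a sample. The shards can be loaded before the speeds are measured.

**Parameter Versioning.** Each active call keeps a constant number of model vectors, which expire when it returns. The pivot therefore stores $O(k)=O(\sqrt{\log H})$ model vectors, in addition to the slot lists. This number does not depend on the worker speeds. For comparison, the space bound for DynSGD is $s+1$ versions [8, Theorem 3].

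**Messages.** In a gather, each participating worker receives one point and returns one vector. It can compute its slot weights from the shared seed. If the latencies are distances in a graph, partial sums can be combined along a shortest-path tree without extra delay.

## 7. PERFORMANCE EVALUATION

Our evaluation is analytical. Table 1 assumes $\kappa\ge N$ and equal shards of size $n$, and it omits constants. The first two clusters have zero latency. The last two have unit gradient times and unit edge latencies.

The column "Unshuffled" is the lower bound of Proposition 1. The column "Global rounds" multiplies the $\tilde O(\sqrt{\kappa/n})$ round bound of [11] by the time of one full gather, omitting logarithms.

| Cluster | Unshuffled | Global rounds | $T^*$ |
|---|---|---|---|
| $h_j=j^p$, $n=1$ | $M^p\sqrt\kappa$ | $M^p\sqrt\kappa$ | $M^{\max(0,\,p-1/2)}\sqrt\kappa$ |
| Use Case 3, one fast worker | $\tau\sqrt\kappa$ | $\tau^{3/2}\sqrt\kappa$ | $\sqrt{\tau\kappa}$ |
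| Mesh, $n=1$ | $\sqrt{M\kappa}$ | $\sqrt{M\kappa}$ | $\sqrt\kappa$ |
| Path, $n=1$ | $M\sqrt\kappa$ | $M\sqrt\kappa$ | $\sqrt{M\kappa}$ |

Table 1: Training times on four clusters.

In rows 1, 3, and 4, $V_i(m)$ is $m^p$, $\Theta(\sqrt m)$, and $\Theta(m)$, respectively. In row 2, $V_i(m)=m$ for $m\le\tau$, and $V_i(m)=O(\tau+m/\tau)$ for $\tau<m\le\tau^3$. Substitution in (1) gives the last column.

**Measuring Heterogeneity.** Compare Use Case 1 with the single-sample cluster having $h_1=1$ and $h_2=\dots=h_M=\sqrt M$. Both have the same ratio between the slowest and fastest workers, which is the heterogeneity measure of [8]. Their arithmetic and harmonic mean times also agree up to constants. Yet for $\kappa\ge M$, their values of $T^*$ differ by a factor $\Theta(\sqrt M)$. None of these three statistics determines the training time.

**Limitations.** Speeds are fixed and known, and the network model has latency but no congestion. The losses must be smooth. The lower bound concerns high accuracy, high dimension, and samples that can only be queried where they are stored. Its hard instances are not linear models. The overhead in Theorem 1 is large at practical sizes, and we make no claim about empirical speed.

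## 8. RELATED WORK

Tyurin and Richtárik established optimal time complexities for workers with different speeds [21] and pairwise latencies [22]. The latter work already optimizes over a pivot worker. These results use stochastic gradient oracles, with the workers' objectives either identical or unrelated. Tyurin [19] studies the difficulty of bridging those two cases, and Begunov and Tyurin [2] show that synchronous methods can be nearly optimal in the first. Variance reduction with heterogeneous speeds has been studied for nonconvex objectives when the workers share access to the data [18, 20]. For convex problems with adversarially placed data, optimal bounds appear in [1, 5, 15].

The closest work on random placement counts communication rounds. Statistical preconditioning [6, 16] uses one shard as a model of the objective. Lee, Lin, Ma, and Yang [11] obtain $\tilde O(1+\sqrt{\kappa/n})$ rounds with additional sampled data, and prove a matching lower bound for a class of first-order methods. With equal shards, unit latencies, and $h_j\to0$, formula (1) reduces to this rate. Jin, Karmarkar, Sidford, and Wang [9] show that samples can be reused across accurately solved proximal subproblems after a random perturbation. Their trade-off between full and sampled gradients is the two-tier predecessor of Theorem 1. To our knowledge, the optimal time for shuffled shards with general speeds and latencies had not been determined.

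Several of our tools are borrowed. Lines 12–13 use the correction of DANE and SVRG [10, 16], and we analyze it by replace-one stability [3, 23]. Lines 5–8 are the accelerated proximal point method [4, 12, 13]. Random rounding as a way to reuse randomness is due to Saks and Zhou [14]. Nested hierarchies appear in linear solvers [17] and nonconvex variance reduction [25]. Chains with hidden directions and flat regions come from [13, 24]. Our contributions are the characterization (1), the recursion that attains it from a single shuffle, and the interleaved chain with its first-passage analysis.

## 9. CONCLUSION

For smooth convex training on shuffled shards, formula (1) gives the optimal wall-clock time of every cluster up to subpolynomial factors. A single well-placed server that keeps a few nested versions attains it. No first-order protocol can do substantially better through asynchrony, local steps, or larger messages. It remains open whether the overhead can be made polylogarithmic, and what replaces (1) when speeds change during training.

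## APPENDIX

## A. PROOF OF NESTPS'S GUARANTEE

The *bag* of a list is the multiset of samples in its entries. The point $P(Z,\lambda,c)$ depends on $Z$ only through its bag. A routine's output depends on $Z$ only through its sequence of samples. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 1.** Suppose the samples of $Z$ are a uniformly random ordering of a fixed bag. Then the $Jb$ samples produced by $\mathrm{Split}(Z,b)$ are independent uniform draws from that bag.

*Proof.* Index the bag by $1,\dots,|Z|$, and let the uniform permutation $\pi$ describe its ordering. Condition on $\psi$, and suppose it takes $q$ values. The distinct values of $\iota$, in order of appearance, form a uniform $q$-tuple of distinct indices. So does $(\pi(1),\dots,\pi(q))$. Hence $\pi\circ\psi$ has the same distribution as $\iota$. □

The next lemma analyzes one revision. Fix $Z$, $\lambda$, and $c$, and put $x^*=P(Z,\lambda,c)$. For $z$ uniform in the bag, define

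$$\Delta_z(x)=\nabla f_z(x)-\nabla f_z(x^*),\qquad \sigma(x)=(\mathbb E_z\|\Delta_z(x)\|^2)^{1/2}.$$

The function $\sigma$ is 1-Lipschitz and vanishes at $x^*$.

**Lemma 2.** Fix $x\in W$. Let $B$ consist of $b\ge8/\lambda$ independent uniform draws $z_1,\dots,z_b$ from the bag, and let

$$x^+=P\big(B,\lambda,c-\nabla F_Z(x)+\nabla F_B(x)\big).$$

Then $\|\sigma(x^+)\|_{L^2}\le\sigma(x)/2$ and $\|x^+-x^*\|_{L^2}\le\sigma(x)/\lambda$.

*Proof.* Let $\xi_z=\nabla F_Z(x)-\nabla F_Z(x^*)-\Delta_z(x)$ and $\bar\xi=\frac1b\sum_t\xi_{z_t}$. Then $\mathbb E\xi_z=0$ and $\|\xi_z\|_{L^2}\le\sigma(x)$, so $\|\bar\xi\|_{L^2}\le\sigma(x)/\sqrt b$.

Put $G^*=\nabla F_Z(x^*)+\lambda x^*-c$. The objective defining $x^+$ has gradient

$$G^*+\lambda(w-x^*)+\frac1b\sum_t\big(\Delta_{z_t}(w)+\xi_{z_t}\big)\tag{3}$$

at $w$. By optimality of $x^+$, the value of (3) at $x^+$ has nonpositive inner product with $x^+-x^*$. By optimality of $x^*$, we have $\langle G^*,x^+-x^*\rangle\ge0$. Convexity and smoothness give $\langle\Delta_z(w),w-x^*\rangle\ge\|\Delta_z(w)\|^2$. Therefore

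$$\frac1b\sum_t\|\Delta_{z_t}(x^+)\|^2+\lambda\|x^+-x^*\|^2\le\|\bar\xi\|\,\|x^+-x^*\|.$$

This implies $\|x^+-x^*\|\le\|\bar\xi\|/\lambda$, which proves the second claim. It also bounds the first term on the left by $\|\bar\xi\|^2/(4\lambda)$. By symmetry,

$$A:=\|\Delta_{z_1}(x^+)\|_{L^2}\le\frac{\sigma(x)}{\sqrt{4\lambda b}}\le\frac{\sigma(x)}{\sqrt{32}}.$$

Now replace $z_1$ by an independent draw $z'$, and call the new minimizer $x'$. The part of (3) shared by the two problems is $\lambda$-strongly monotone. Adding their optimality conditions gives

$$\lambda b\,\|x^+-x'\|\le\|\Delta_{z_1}(x^+)+\xi_{z_1}\|+\|\Delta_{z'}(x')+\xi_{z'}\|.$$

Hence $\|x^+-x'\|_{L^2}\le(A+\sigma(x))/4$. Since $z'$ is independent of $x^+$,

$$\|\sigma(x^+)\|_{L^2}=\|\Delta_{z'}(x^+)\|_{L^2}\le\|\Delta_{z'}(x')\|_{L^2}+\|x^+-x'\|_{L^2}\le A+\frac{A+\sigma(x)}4\le\frac{\sigma(x)}2 .$$

□

Write $R_{2r}=\mathrm{Solve}_r$ and $R_{2r+1}=\mathrm{Revise}_r$. The *target* of a routine is the point named in its header. In the *ideal run* of $R_g$, every call to $R_{g+1}$ returns its exact target, which is then rounded as usual.

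**Lemma 3.** Let $g<2k$ and $\eta=\sqrt d\,\gamma_g$. For a fixed $c$ and a uniformly ordered fixed bag, the expected distance from the output of the ideal run of $R_g$ to its target is at most $3\kappa(\eta+2^{-J})$.

*Proof.* Denote the target by $x^*$.

*Revise.* By Lemma 1, each batch is independent of the iterate that precedes it. Let $\sigma_a$ be the $L^2$ norm of $\sigma$ at iterate $a$. Then $\sigma_0\le1$, and Lemma 2 gives $\sigma_a\le\sigma_{a-1}/2+\eta$. Thus $\sigma_{J-1}\le2^{1-J}+2\eta$. By the second claim of Lemma 2, the final error is at most $\kappa\sigma_{J-1}+\eta$ in $L^2$, as required.

*Solve.* Let $\Phi$ be the objective defining $x^*$, put $\lambda'=\lambda_{r+1}-\lambda_r$, and consider the Moreau envelope

$$\Psi(y)=\min_{w\in W}\ \frac{\Phi(w)-\Phi(x^*)}{\lambda'}+\frac12\|w-y\|^2 .$$

It is 1-smooth and strongly convex with parameter $\lambda_r/\lambda_{r+1}=\alpha^2$. Its minimum is $\Psi(x^*)=0$, and

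$$y-\nabla\Psi(y)=P(Z,\lambda_{r+1},c+\lambda'y).$$

Let $E(x,u)=\Psi(x)+\frac{\alpha^2}2\|u-x^*\|^2$, and first consider a step without rounding. With $G=\nabla\Psi(y)$, it produces

$$x^+=y-G,\qquad u^+=(1-\alpha)u+\alpha y-G/\alpha.$$

Smoothness gives $\Psi(x^+)\le\Psi(y)-\|G\|^2/2$. Since $\alpha(u-y)=y-x$, expanding the square and using its convexity gives

$$\begin{aligned}\tfrac{\alpha^2}2\|u^+-x^*\|^2\le{}&(1-\alpha)\Big[\tfrac{\alpha^2}2\|u-x^*\|^2-\langle G,y-x\rangle\Big]\\&+\alpha\Big[\tfrac{\alpha^2}2\|y-x^*\|^2-\langle G,y-x^*\rangle\Big]+\tfrac12\|G\|^2 .\end{aligned}$$

By convexity, the first bracket is at most $E(x,u)-\Psi(y)$. By strong convexity, the second is at most $-\Psi(y)$. So $E(x^+,u^+)\le(1-\alpha)E(x,u)$.

Rounding moves $x^+$ by at most $\eta$ and $u^+$ by at most $\eta/\alpha$. Since $\|\nabla\Psi\|^2\le2\Psi$, the function $\sqrt\Psi$ is $2^{-1/2}$-Lipschitz. Rounding therefore increases $\sqrt E$ by at most $\eta$. Initially $E\le1$, so after $I$ steps

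$$\sqrt E\le(1-\alpha/2)^I+2\eta/\alpha\le2^{-J}+2\eta/\alpha .$$

The claim follows from $\|x-x^*\|\le\sqrt{2E}/\alpha$ and $\alpha^{-2}\le\kappa$. □

We can now prove Theorem 1.

*Proof.* **Accuracy.** Choose $C_0$ so that $3\kappa$, $d+1$, $I$, and $J$ are all at most $H$. This is possible because $J=O(\log^3H)$ and $I\le3\sqrt H J$. From (2), $\delta_g=H^{-(2g^2+8g+1)}$. Hence $2^{-J}\le\delta_{2k}\le\gamma_g$ for all $g<2k$.

We prove the following claim by downward induction on $g$:

> For every fixed $c$ and every fixed bag in uniformly random order, $R_g$ misses its target by more than $\delta_g$ with probability at most $\beta_g$.

For $g=2k$ we have $\lambda_k=1$. The map $x\mapsto x-\nabla F_Z(x)$ is nonexpansive, so line 3 is a $\frac12$-contraction whose fixed point is the target. The error is at most $2^{-J}$.

Let $g<2k$. Couple the real and ideal runs by using the same lists and rounding shifts, and reserve fresh random coins for each call. Consider one call in the ideal run. Conditional on its bag and its vector argument, its list is uniformly ordered:

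- In Solve, the ideal vector argument depends only on the fixed bag, on $c$, and on earlier shifts.
- In Revise, it also depends on the bags of the current and earlier batches. By Lemma 1, the current batch is uniformly ordered given all of these.

Run the real subroutine on this ideal input. By induction, its error exceeds $\delta_{g+1}$ with probability at most $\beta_{g+1}$. The next shift is fresh. So its rounded output differs from the rounded target with probability at most

$$\beta_{g+1}+d\delta_{g+1}/\gamma_g\le2\beta_gH^{-2}.$$

There are at most $H$ calls. If none of them has such a discrepancy, the real and ideal runs coincide.

By Lemma 3, the expected error of the ideal run is at most $3\kappa(\sqrt d+1)\gamma_g\le H^2\gamma_g$. By Markov's inequality, that error exceeds $\delta_g$ with probability at most $\beta_g/H$. The total failure probability is at most $3\beta_g/H\le\beta_g$, which completes the induction.

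The order of the slots in $Z_0$ does not depend on the shuffle, so its samples are uniformly ordered. The case $g=0$ gives the stated accuracy.

**Time.** Let $V=V_i$ for the pivot $i$. By (1), $V(m)\le T^*\min\{1,\sqrt{m/\kappa}\}$.

Since $\psi(t)\le t$, induction on $r$ shows that entry $t$ of any depth-$r$ list lies among the first $J^rt$ slots of $Z_0$. For $r\ge1$, such a list has length $b_r\le9\kappa/\rho^r$. Each distinct slot is queried once in a gather. A gather at depth $r\ge1$ therefore takes at most

$$V(\min\{N,J^rb_r\})\le3T^*(J/\rho)^{r/2}.$$

The right side also bounds the time $V(N)$ of a gather at depth 0.

There are $(IJ)^{r+1}$ gathers at depth $r<k$, and $(IJ)^kJ$ at depth $k$. Also $IJ\le3\sqrt\rho\,J^2\le\sqrt\rho\,J^{5/2}$. Each depth thus takes at most $3\sqrt\rho\,J^{3k+1}T^*$ in total. Summing over the depths and using $3(k+1)\le J$ proves the time bound. The stated choice of $k$ gives the final estimate because $\log J=O(\log\log H)$. □

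## B. PROOFS OF THE LOWER BOUNDS

### B.1 Chain Datasets

A *chain* has nodes $0,\dots,K$ and links $1,\dots,K$, where link $e$ joins nodes $e-1$ and $e$. Link $e$ has a *stiffness* $\nu_e\ge1$ and a set $S_e$ of samples that *hold* it. For $1\le a\le K$, put $\omega_a=\max(\nu_a,\nu_{a+1})$, with $\nu_{K+1}=0$. Then $U=\sum_a\omega_a$ satisfies

$$\sum_e\nu_e\le U\le2\sum_e\nu_e .$$

A dataset is built from $Q$ chains with the same length and stiffnesses. Each node $a\ge1$ of each chain has its own block of $D$ coordinates and an independent uniform vector $v_a\in\{\pm D^{-1/2}\}^D$ in that block. Define

$$y_0=(QU)^{-1/2},\qquad y_a(w)=\frac{\langle v_a,w\rangle}{\sqrt{\omega_a}},\qquad\zeta=\frac{\varepsilon_0}{\kappa QU},\qquad\phi(t)=\tfrac12(|t|-2\zeta)_+^2 ,$$

and, summing over the links of all chains,

$$f_z(w)=\frac14\sum_{e:\ z\in S_e}\nu_e\,\phi\big(y_{e-1}(w)-y_e(w)\big).\tag{4}$$

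Each $f_z$ is convex. It is 1-smooth because $\phi$ is 1-smooth, each node meets at most two links, and a displacement $x$ changes $\sqrt{\nu_e}(y_{e-1}-y_e)$ by a quantity whose square is at most $2\langle v_{e-1},x\rangle^2+2\langle v_e,x\rangle^2$. Here $v_0=0$.

Put $C_e=\nu_e|S_e|/(4N)$. The *signal* of a chain is $y_0\prod_e(1+\mu U/C_e)^{-1}$. Call the dataset *good* if every link has a holder and every chain has signal greater than $3\varepsilon_0$.

**Lemma 4.** In a good dataset, $\langle v_K,w^*\rangle>2\varepsilon_0$ for the last node of every chain.

*Proof.* First replace $\phi(t)$ by $t^2/2$ and drop the constraint. The minimizer lies in the span of the vectors $v_a$. Summing its stationarity equations along a chain gives

$$C_e(y_{e-1}-y_e)=\mu\sum_{a\ge e}\omega_ay_a .$$

By backward induction, each $y_a$ equals $y_K$ times a positive coefficient that is nonincreasing in $a$. Since $y_0>0$, we get $y_0\ge y_1\ge\dots\ge y_K>0$. It follows that $y_{e-1}\le(1+\mu U/C_e)y_e$, so $\langle v_K,w\rangle\ge y_K$ is at least the signal. The minimizer has squared norm at most $QUy_0^2=1$, so it lies in $W$.

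Since $|\phi'(t)-t|\le2\zeta$, restoring $\phi$ changes the gradient of the objective by at most $\zeta QU$ everywhere. By strong convexity, the minimizer over $W$ moves by at most $\kappa\zeta QU=\varepsilon_0$. □

We next define the *censored run* of a protocol.

- Every worker always *knows* node 0.
- A query *exposes* link $e$ if its worker knows node $e-1$ when the query starts.
- A query *discovers* node $e$ if it exposes link $e$ and the queried sample holds that link.
- A worker knows node $e$ once its view contains a query that discovered $e$.
- Each query is answered using only the exposed links in (4).

A chain is *finished* when a query discovering its last node completes.

**Lemma 5.** Let $D\ge2\zeta^{-2}\ln\big(20QK(1+\sum_jT/h_j)\big)$. Suppose that, with probability at least $4/5$, the dataset is good and some chain is unfinished at time $T$ in the censored run. Then the protocol is not accurate.

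*Proof.* By the triangle inequality, a view contains the view from which each of its queries was issued. Hence the nodes known in a view form an initial segment of each chain. Moreover, if node $a$ is unknown in a view, then no censored answer in that view involves $v_a$. By induction over time, that view is unchanged if $v_a$ is replaced by zero in all censored answers.

Fix a node $a$, a worker, and an index $q$. In the run with $v_a$ replaced by zero, that worker's $q$-th query point is independent of $v_a$. By Hoeffding's inequality, the probability that its $q$-th censored query $w$ is made without knowing $a$ and has $|\langle v_a,w\rangle|>\zeta$ is at most $2\exp(-D\zeta^2/2)$. The same holds for the output, whose view contains all queries completed by time $T$. Worker $j$ completes at most $T/h_j$ queries. So all these events together have probability at most $1/10$.

Suppose that none of them occurs. Both endpoints of an unexposed link are unknown, so $|y_{e-1}-y_e|\le2\zeta$ at the query point. That link contributes neither value nor gradient. Thus the real and censored runs coincide.

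For an unfinished chain, $|\langle v_K,\hat w\rangle|\le\zeta\le\varepsilon_0$. If the dataset is good, Lemma 4 gives $\|\hat w-w^*\|>\varepsilon_0$. This happens with probability at least $7/10$. By averaging, it happens with at least that probability on some fixed dataset. □

In every construction below, $Q$, $K$, and $U$ are polynomial in $N\kappa$. The dimension $QKD$ therefore meets the condition in Section 2.1, and larger dimensions follow by padding. We take $c_0$ small enough that the signal bounds below exceed $3\varepsilon_0$.

### B.2 Proofs of Propositions 1 and 2

*Proof.* Use one chain with $K=\lceil\sqrt\kappa\rceil+1$ and all $\nu_e=1$. If each link has at least $N/8$ holders, the signal is at least

$$K^{-1/2}\exp(-32K^2/\kappa)=\Omega(\kappa^{-1/4}),$$

so the dataset is good.

For Proposition 1, give the odd links to the samples placed on $A$ and the even links to those placed on $B$. Each link after the first adds at least $t$ to the finishing time. The chain is therefore unfinished if $T<t\sqrt\kappa$, and Lemma 5 applies.

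For Proposition 2, give every link to every sample. Finishing requires $K$ queries, each starting after the previous one ends. Under SSP, each worker completes at most $q=T/\sqrt M+s+1$ queries. Hence at least $K/2$ of the $K$ queries run on workers of index at least $K/(2q)$. Finishing thus requires

$$T\ge\frac K2\sqrt{\frac K{2q}},\qquad\text{that is,}\qquad T^2\Big(\frac T{\sqrt M}+s+1\Big)\ge\frac{K^3}8 .$$

One of $T^3/\sqrt M$ and $T^2(s+1)$ is then at least $K^3/16$. Lemma 5 completes the proof. □

### B.3 Proof of Theorem 2

Fix an accurate protocol of duration $T$. We treat the large and small values of $m$ in (1) separately.

**Lemma 6.** For every worker $i$, we have $T\ge\frac13V_i(N)\max\{1,\sqrt{\kappa/N}\}$.

*Proof.* Use one chain for each ordered pair $(z,z')$ of samples, including $z=z'$. Sample $z$ holds its odd links, and $z'$ holds its even links. Take $K=\lceil\sqrt{\kappa/N}\rceil+1$ and all $\nu_e=1$. The signal is

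$$\frac{(1+4NK/\kappa)^{-K}}{N\sqrt K}.$$

If $\kappa\ge N$, the numerator is at least $\exp(-36)$. Otherwise $K=2$, and the numerator is at least $1/(25N^2)$. So the dataset is good.

To finish the chain $(z,z)$, sample $z$ must be queried $K$ times. Finishing all such chains takes time at least $Kn_jh_j$ for every $j$. For any two workers $i$ and $j$, some chain alternates between them and takes time at least $(K-1)\ell_{ij}$. These statements hold for every shuffle. By Lemma 5, $3T\ge(K-1)(2\ell_{ij}+n_jh_j)$ for all $i$ and $j$. Maximizing over $j$ proves the claim. □

Put $m_0=\min\{N,\kappa\}/(128\Lambda^4)$.

**Lemma 7.** Suppose $m_0\ge1$, and let $\theta=\min_i\max_{1\le m\le m_0}V_i(m)/\sqrt m$. Then $T\ge\theta\sqrt\kappa/(48\Lambda^2)$.

*Proof.* **The chain.** Use one chain of length $K=\lfloor\sqrt\kappa/\Lambda\rfloor$. Since $m_0\ge1$, we have $K\ge\sqrt\kappa/(2\Lambda)$ and $K\ge4$. Let $\nu_e$ be the largest power of two dividing $e$. Each sample holds each link $e$ independently, with probability

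$$p_e=\max\{\nu_e^{-2},\ 8\Lambda/N\}.$$

Note that $8\Lambda/N\le1/(2m_0)$. Also,

$$\sum_e\nu_e\le K(1+\log_2K)\le K\Lambda/4\le\sqrt\kappa/4 .$$

By Chernoff's bound, $|S_e|\ge Np_e/2$ for all $e$, except with probability $K\exp(-\Lambda)$. In that case $C_e\ge1/(8\nu_e)$, and so

$$\mu U\sum_e\frac1{C_e}\le\frac{16}\kappa\Big(\sum_e\nu_e\Big)^2\le1 .$$

The signal is then at least $\exp(-1)U^{-1/2}=\Omega(\kappa^{-1/4})$, and the dataset is good.

**Reduction to passage times.** After the shuffle, the bits that say whether a slot holds a link are still independent. The censored run consults such a bit only when a query to that slot exposes that link. We may therefore generate the bits on demand.

Take independent variables $\chi_{j,e,q}\sim\mathrm{Bernoulli}(p_e)$ for $q\le n_j$. Assign $\chi_{j,e,q}$ to the $q$-th distinct slot on which worker $j$ exposes link $e$. At the end of the run, assign the unused variables to the remaining slots. This preserves the joint distribution of the dataset and the run.

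Let $X_{j,e}$ be the least $q$ with $\chi_{j,e,q}=1$, or $\infty$ if there is none. After first knowing node $e-1$, worker $j$ needs time at least $X_{j,e}h_j$ to discover node $e$.

Suppose the chain is finished by time $T$. Start from a discovery of node $K$, pass to the discovery through which that worker first knew node $K-1$, and continue backward. This yields workers $j_1,\dots,j_K$ with

$$T\ge\sum_{e=2}^K\big(\ell_{j_{e-1}j_e}+X_{j_e,e}\,h_{j_e}\big).\tag{5}$$

We bound the right side for all sequences of workers at once.

**Blocking links.** For each worker $i$, choose $m_i\le m_0$ with $V_i(m_i)\ge\theta\sqrt{m_i}$. Let $\nu(i)$ be a power of two with $2m_i\le\nu(i)^2<8m_i$.

Say that link $e$ *blocks* $i$ if $\chi_{j,e,q}=0$ for all $(j,q)$ with $q\le n_j$ and $2\ell_{ij}+qh_j<V_i(m_i)$. If $e$ blocks $i$, then every worker $j$ satisfies

$$\ell_{ij}+X_{j,e}h_j\ge V_i(m_i)/2\ge\theta\,\nu(i)/6 .\tag{6}$$

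Fewer than $m_i$ pairs $(j,q)$ occur in the definition of blocking. If $\nu(i)$ divides $e$, then $p_e\le1/(2m_i)$, so $e$ blocks $i$ with probability at least $1/2$. For fixed $i$, these events are independent across links.

We have $\nu(i)\Lambda\le\sqrt{8m_0}\,\Lambda\le K/2$. For $e\le K/2$, the links $e+1,\dots,e+\nu(i)\Lambda$ therefore exist, and they include $\Lambda$ multiples of $\nu(i)$. Except with probability $MK2^{-\Lambda}$, this window contains a link blocking $i$ for every $i$ and every $e\le K/2$.

The two exceptional probabilities sum to at most $2N\kappa\,2^{-\Lambda}<1/5$. Assume that neither exception occurs.

**Every route is slow.** Take any sequence $j_1,\dots,j_K$ and start at $e=1$. While $e\le K/2$, put $i=j_e$ and advance to a link $e'\in(e,\,e+\nu(i)\Lambda]$ that blocks $i$. By the triangle inequality and (6), the terms of (5) with indices in $(e,e']$ sum to at least

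$$\frac{\theta\,\nu(i)}6\ge\frac{\theta\,(e'-e)}{6\Lambda}.$$

These index intervals are disjoint, and their total length exceeds $K/2-1\ge K/4$. Finishing the chain thus takes time at least

$$\frac{\theta K}{24\Lambda}\ge\frac{\theta\sqrt\kappa}{48\Lambda^2}.$$

If $T$ were smaller, Lemma 5 would contradict accuracy. □

Theorem 2 now follows from Lemmas 6 and 7.

*Proof.* Let $i$ attain $\theta$, or let $i$ be arbitrary if $m_0<1$. For $m\le m_0$ we have $m\le\kappa$, and Lemma 7 gives

$$V_i(m)\max\{1,\sqrt{\kappa/m}\}\le\theta\sqrt\kappa\le48\Lambda^2T.$$

For $m>m_0$, the monotonicity of $V_i$ and Lemma 6 give

$$V_i(m)\max\{1,\sqrt{\kappa/m}\}\le\sqrt{128}\,\Lambda^2\,V_i(N)\max\{1,\sqrt{\kappa/N}\}\le34\Lambda^2T.$$

Hence $T^*\le48\Lambda^2T$. □
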